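# A SHARP RESOLUTION THRESHOLD FOR POOLED GEOMETRIC INVARIANTS OF TYPICAL POINT CLOUDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Atom-centred descriptors of order $k$ pool the Gram matrices, or cards, of all $k$-point subsets of a cloud. Their exact collisions have measure zero, but cards are only ever known to finite precision. How much precision does a typical cloud need? We answer this up to constant factors for every fixed order $k\ge2$ and dimension $d\ge2$. For a large number $N$ of single-type points in the unit ball, the threshold is $N^{-k/\Delta_k}$, where $\Delta_k$ is the dimension of the space of cards. In three dimensions this is $N^{-2/3}$ for the power spectrum and $N^{-1/2}$ for the reflection-even bispectrum, against an interatomic spacing of $N^{-1/3}$. Below the threshold, every cloud that reproduces most of the cards reproduces most of the atoms, with an error amplification independent of $N$. Above it, some cloud reproduces all but an arbitrarily small fixed fraction of the cards while sharing only an arbitrarily small fraction of the atoms. Both statements hold outside a set of volume $e^{-KN}$, for any prescribed $K$. The threshold is therefore the same for every distribution whose density is at most exponential in $N$, including Lennard-Jones matter at any fixed density and positive temperature. For uniform clouds in three dimensions, $N^{-1/2}$ is also the third-order threshold in the root-mean-square assignment metric, which discards no cards.

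## 1 INTRODUCTION

The SOAP power spectrum, the bispectrum and scalar ACE features describe a local environment by pooling small clusters of neighbors (Bartók et al., 2013; Drautz, 2019). Pooling forgets which clusters share atoms. It can therefore assign the same descriptor to different environments (Pozdnyakov et al., 2020), even when the clusters contain seven neighbors (Domina & Ceriotti, 2026).

Anonymous (2026) showed that the reflection-even third-order correlation first fails at six neighbors. That work also observed that exact collisions require repeated radii and so have measure zero. It left open the prevalence of *near* collisions, meaning clouds whose cards agree within a tolerance while their geometries differ. Its numerical scans of six-neighbor environments found none. This question decides whether generic completeness survives finite precision.

We answer it for large environments. Near collisions pass from exponentially rare to almost universal at one scale, which depends only on the order, the dimension and the number of neighbors. Our contributions, for fixed $d,k\ge2$ and large $N$, are:

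1. We prove global stability below the tolerance $\varepsilon_k=N^{-k/\Delta_k}$ for all clouds outside an exponentially small set. The competing cloud is arbitrary, and a fixed fraction of the cards may be corrupted.
2. We prove that above this tolerance, again outside an exponentially small set, every cloud has an almost unrelated twin that matches almost all of its cards.
3. We deduce an all-or-nothing recovery theorem, under worst-case card errors, for every distribution with density at most $\Lambda^N$.
4. For uniform clouds in $\mathbb R^3$, we determine the distance to the nearest unrelated cloud in the assignment metric of Anonymous (2026).

Throughout, "sharp" means up to factors independent of $N$. The tolerance applies to individual cards, not to the coefficients of a particular basis expansion.

## 2 Representation and reconstruction problem

Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$, and let $\operatorname{vol}$ denote normalized Lebesgue measure on any power of $\mathbb B$. A cloud is $X=(x_1,\dots,x_N)\in\mathbb B^N$. Write $G(u)$ for the Gram matrix of a list of vectors $u$. The $k$-deck of $X$ is the multiset of cards

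$$\mathcal D_k(X)=\Big\{\!\!\Big\{[G(x_I)]_{S_k}: I\in\tbinom{[N]}{k}\Big\}\!\!\Big\}.$$

The $O(d)$ orbit of a tuple is classified by its Gram matrix. The deck therefore encodes the complete reflection-even correlation of order $k$, as Anonymous (2026) explains for $k=3$. Repeated-index terms carry only an $O(1/N)$ fraction of the mass of that correlation.

Two cards are *$\varepsilon$-close* if their entries differ by at most $\varepsilon$ after a simultaneous row–column permutation. We compare clouds in two ways.

* The **card agreement** $M_\varepsilon(X,Y)$ is the largest fraction of the cards of $Y$ that can be paired one-to-one with $\varepsilon$-close cards of $X$.
* The **atom agreement** is
$$A_r(X,Y)=\max_{Q\in O(d),\ \pi\in S_N}\frac1N\,\#\{i:\|Qx_{\pi(i)}-y_i\|\le r\}.$$

The natural spacing of the points is $N^{-1/d}$. If $A_r$ is small for $r$ a fixed fraction of this spacing, no alignment makes the clouds share many atoms.

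Every tuple has a *normal form* under $O(d)$, given by Gram–Schmidt, in which its $a$-th vector uses only the first $\min(a,d)$ coordinates. Define the dimension of the card space and the critical tolerance by

$$\Delta_k=\sum_{a=1}^k\min(a,d),\qquad \varepsilon_k=N^{-k/\Delta_k}. \tag{1}$$

At tolerance $\varepsilon_k$, the number of distinguishable shapes is comparable to the number of cards.

## 3 Sharp resolution threshold

**Theorem 1 (Sharp resolution threshold).** *Fix $d,k\ge2$, $\eta\in(0,1)$ and $K\ge1$. There are constants $c,C,N_0>0$ with the following property. Let $N\ge N_0$, and let $\chi$ be any Borel map on $\mathbb B^N$ taking at most $e^{KN}$ values. Then every $X$ outside a set of volume at most $e^{-KN}$ satisfies both statements below.*

*(a) **Stability.** For every $Y\in\mathbb B^N$ and every $0<\varepsilon\le c\,\varepsilon_k$,*

$$M_\varepsilon(X,Y)\le A_{C\varepsilon}(X,Y)^{k-1}+\eta. \tag{2}$$

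*(b) **Near collision.** There is $Y\in\mathbb B^N$ with $\chi(Y)=\chi(X)$ and*

$$M_{C\varepsilon_k}(X,Y)\ge1-\eta,\qquad A_{cN^{-1/d}}(X,Y)\le\eta. \tag{3}$$

The map $\chi$ is optional side information of $O(N)$ bits. For example, it can force the twin to obey the same hard-core constraint and to lie in the same narrow energy window. The exponent $k-1$ in (2) reflects a simple construction: rotating $n$ equal parts of $X$ separately preserves a fraction of about $n^{1-k}$ of the cards.

Table 1: The threshold in three dimensions. No fixed order reaches the interatomic spacing.

| Order | $\Delta_k$ | Threshold $\varepsilon_k$ | Threshold / spacing |
|---|---|---|---|
| 2 (power spectrum) | 3 | $N^{-2/3}$ | $N^{-1/3}$ |
| 3 (bispectrum) | 6 | $N^{-1/2}$ | $N^{-1/6}$ |
| 4 (trispectrum) | 9 | $N^{-4/9}$ | $N^{-1/9}$ |
| $k$ | $3k-3$ | $N^{-k/(3k-3)}$ | $N^{-1/(3k-3)}$ |

**Why stability is nontrivial.** The usual generic argument labels atoms by their radii, which needs a tolerance of order $1/N$ or less. Consider instead $d=k=3$ at tolerance $cN^{-1/2}$. A typical radius is shared by order $N^{1/2}$ atoms, and a typical two-point card by order $N^{1/2}$ pairs. Thus no proper part of a typical card identifies its atoms. Moreover, a constant fraction of all possible shapes lies within tolerance of some card of $X$. One must show that no choice of $Y$ can assemble these accidents into a second deck.

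**Geometric intuition: recovering incidence.** Suppose most cards of $Y$ have partners in $X$. If cards through a common atom of $Y$ were sent to unrelated parts of $X$, then a few atoms of $Y$ would predict the shapes of many disjoint clusters of $X$. This would compress $X$, which is possible only on a set of tiny volume. Hence each atom of $Y$ has a short list of candidate partners. The rank constraint on Gram matrices then turns these lists into orthogonal maps.

Above the threshold, a different compression takes over. Each distinguishable shape occurs many times, so a small subsample of the atoms already predicts the histogram of cards. The remaining atoms can be redrawn. Supplementary Sections S1–S5 give the complete proof.

## 4 Consequences for learning

Call a distribution on $\mathbb B^N$ *$\Lambda$-diffuse*, where $\Lambda\ge1$, if its density with respect to $\operatorname{vol}$ is at most $\Lambda^N$. The following examples have $\Lambda$ independent of $N$.

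* **Independent atoms.** Suppose the atoms have densities $f_i$ with $\sum_i f_i\le bN$. After random relabeling, the joint density is at most $(bN)^N/N!\le(eb)^N$. This covers ideal gases. It also covers crystals whose atoms are independently smeared over a fixed fraction of the lattice spacing.
* **Canonical ensembles.** Suppose the energy satisfies $E\ge-bN$ everywhere, and $E\le bN$ on a set of volume at least $e^{-bN}$. At temperature $T>0$, the Gibbs density is at most $e^{(b+2b/T)N}$. After rescaling the container to $\mathbb B$, this covers Lennard-Jones particles at fixed density, whatever their phase (Ruelle, 1969).

An *$(\varepsilon,\eta)$-reading* of $X$ is a list of $\binom Nk$ symmetric matrices, all but a fraction $\eta$ of which can be paired one-to-one with $\varepsilon$-close cards of $X$.

**Corollary 1 (All-or-nothing recovery).** *Fix $d,k\ge2$, $\Lambda\ge1$ and $\eta\in(0,1/4)$. There are $c,C>0$ such that the following holds for all large $N$ when $X$ has a $\Lambda$-diffuse distribution.*

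*(i) Let $0<\varepsilon\le c\,\varepsilon_k$. With probability at least $1-e^{-N}$, every cloud $\widehat X$ that shares an $(\varepsilon,\eta)$-reading with $X$ satisfies $A_{C\varepsilon}(X,\widehat X)\ge1-3\eta$.*

*(ii) Let $\varepsilon\ge C\varepsilon_k$. One can assign an $(\varepsilon,\eta)$-reading to each cloud so that every estimator $\widehat X$ based on the reading satisfies $A_{cN^{-1/d}}(X,\widehat X)\le\eta$ with probability at least $1-e^{-N}$.*

The proof is in S5. In (ii), the estimator may know the distribution and have unlimited capacity. Since $\varepsilon_k=o(N^{-1/d})$, any fixed precision measured in units of the spacing eventually falls under (ii), at every fixed order.

## 5 Near collisions in the assignment metric

Card agreement allows a few cards to be discarded. To see that this allowance does not create the threshold, let $d_{k,p}(X,Y)$ be the minimum, over bijections between the two decks, of the $\ell^p$-mean Frobenius distance between paired cards. Each card distance is minimized over $S_k$. The metric of Anonymous (2026) is $d_{3,2}$.

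**Proposition 1 (Distance to the nearest unrelated cloud).** *Let $d=3$ and let $X$ be uniform on $\mathbb B^N$. Fix $p=1$ and $k\ge2$, or $p=2$ and $k\ge3$. For every $\alpha>0$ there are $c,C>0$ such that, for large $N$, with probability at least $1-\alpha$,*

$$c\,\varepsilon_k\le\inf\big\{d_{k,p}(X,Y):Y\in\mathbb B^N,\ A_{cN^{-1/3}}(X,Y)\le\tfrac12\big\}\le C\varepsilon_k. \tag{4}$$

The proof is in S6. The cloud giving the upper bound is at root-mean-square orbit distance at least $cN^{-1/3}/\sqrt2$ from $X$. Take the orbit distance to $X$ as a target. It is invariant and $1$-Lipschitz in the coordinates. A model that fits it at both clouds, to within a third of the gap, must have Lipschitz constant $\Omega(N^{1/(3k-3)})$ in $d_{k,p}$.

## 6 Relation to prior reconstruction work

Generic uniqueness from unlabeled distances is due to Boutin & Kemper (2004). Bendory, Edidin & Mickelin (2025) and Edidin & Suresh (2026) study generic recovery from second-order $O(d)$ correlations. The latter give an algorithm with a variant for noisy input. Bendory et al. (2025) prove generic recovery of band-limited functions from the bispectrum. Connelly et al. (2020) reconstruct random points on a line from $m$ unlabeled lengths given to about $m^2$ bits. In atomistic learning, approximate degeneracies have been found numerically (Parsaeifard & Goedecker, 2022; Nigam et al., 2026). None of these works determines how the admissible tolerance scales with $N$.

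Several standard ideas enter the proof. Lemma 2 is a form of the deletion method of Rödl & Ruciński (1995). Lemma 4 uses Kővári–Sós–Turán counting and a Johnson-type bound, together with an anchor argument like the one in Anonymous (2026). Encoding a configuration by a small subsample follows the spirit of Kleitman & Winston (1982). Proposition 1 combines Hoeffding's variance calculation for U-statistics with the multiscale matching of Dudley (1969).

## 7 LIMITATIONS AND CONCLUSION

The results concern single-type clouds modulo $O(d)$, with $d$ and $k$ fixed. They are asymptotic, and the constants are not useful at small coordination numbers. Recovery is information-theoretic and concerns most atoms rather than all of them. The negative results concern worst-case errors in individual cards. They do not rule out recovery from independent noise that can be averaged, or from a small set of cards protected against error.

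In this setting, the prevalence of near collisions is settled up to constants in the tolerance. A typical deck determines its cloud stably as long as there are many more distinguishable shapes than cards, and stops doing so once there are many fewer.

**Verification statement.** The proofs use no computer calculation. Beyond textbook facts, they rely on the multivariate Remez inequality and the sunflower lemma, both stated where they are used.

---

# Supplementary Material

Sections S1–S2 show that almost every cloud has four regularity properties after a few atoms are deleted. Sections S3–S4 derive stability from those properties. Section S5 constructs the near collisions, and S6 treats the assignment metric.

## S1 Setting and volume estimates

Throughout, $N$ is large in terms of all fixed constants. An *index tuple* is an ordered $k$-tuple of distinct elements of $[N]$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_\infty$ is the largest absolute entry. For a polynomial, $\|q\|=\sup_{\mathbb B}|q|$. All nets below lie in compact sets of fixed dimension and have $N^{O(1)}$ elements.

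The sequence $\min(a,d)$ is nondecreasing and begins $1,2$. Hence $\Delta_j/j<\Delta_k/k<d$ for $1\le j<k$. We can therefore fix $0<\kappa<1/(2d)$, depending only on $d$ and $k$, such that

$$\varepsilon_k\le N^{-1/d-2\kappa},\qquad N^{k-j}\varepsilon_k^{\Delta_k-\Delta_j}\le N^{-2\kappa}\quad(1\le j<k). \tag{S1}$$

Put

$$\Delta_0=0,\qquad\delta=N^{-1/d-\kappa},\qquad \beta=\frac{\eta}{2^k+8k+8}.$$

Any fixed power of $\log N$ times $\varepsilon_k$ is $o(\delta)$.

Call $u\in\mathbb B^k$ *$\lambda$-regular* if every matrix formed from at most $d$ of its vectors has least singular value at least $\lambda$. For $J\subsetneq[k]$, anchors $z\in\mathbb B^J$, a template $v\in\mathbb B^k$ and $s>0$, define

$$W_s(z,v)=\big\{p\in\mathbb B^{[k]\setminus J}:(z,p)\text{ is }\tfrac\lambda2\text{-regular},\ \|G(z,p)-G(v)\|_\infty\le5s\big\}.$$

**Lemma 1 (Completion volume).** *There is $C_\lambda=C(d,k,\lambda)$ such that*

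$$\operatorname{vol}W_s(z,v)\le C_\lambda s^{\Delta_k-\Delta_{|J|}}.$$

*Moreover, suppose $(z,p)$ is $\lambda$-regular, $\|G(z,p)-G(v)\|_\infty\le s$, and $\sqrt d\,s\le\lambda/2$. If $\tilde z,\tilde v$ are obtained by rounding to an $s$-net of $\mathbb B$, then $p\in W_s(\tilde z,\tilde v)$.*

*Proof.* List the anchors first and add the other vectors one at a time. Consider the $a$-th vector with its predecessors fixed.

If $a>d$, its inner products with $d$ predecessors confine it to a ball of radius $O(s/\lambda)$. If $a\le d$, its inner products confine its projection onto the span of the predecessors to a set of $(a-1)$-dimensional volume $O((s/\lambda)^{a-1})$. Given that projection, the squared length of the normal component lies in an interval of length $10s$. The length itself is at least $\lambda/2$, so the normal component has available volume $O(s/\lambda)$.

The $a$-th vector thus contributes $O((s/\lambda)^{\min(a,d)})$, and Fubini gives the bound. For the second assertion, rounding changes each inner product by at most $2s$ and each relevant singular value by at most $\sqrt d\,s$. □

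A *test* is a pair $(W,t)$, where $W\subset\mathbb B^n$ is Borel, $1\le n\le k$, and $t$ is a positive integer. A set $V\subset[N]$ *fails* the test if it contains $t$ ordered $n$-tuples, with all $nt$ indices distinct, whose point tuples lie in $W$. Given $\Theta\ge1$, the *ratio* and *weight* of the test are

$$\frac{e\Theta N^n\operatorname{vol}W}{t}\qquad\text{and}\qquad\Big(\frac{e\Theta N^n\operatorname{vol}W}{t}\Big)^t.$$

**Lemma 2 (Deletion).** *Suppose a finite family of tests has total weight at most $1/2$. For all $X$ outside a set of volume at most $\Theta^{-\beta N/(2k)}$, some $V$ with $|V|\ge(1-\beta/2)N$ passes every test.*

*Proof.* Starting from $[N]$, repeatedly delete the indices witnessing a failed test. If more than $\beta N/2$ indices are deleted, there is a sequence of tests $(W_i,t_i)$ with disjoint witnesses and $\sum t_i\ge\beta N/(2k)$. For uniform $X$, a given such sequence has disjoint witnesses with probability at most

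$$\prod_i\frac{(N^{n_i}\operatorname{vol}W_i)^{t_i}}{t_i!}\le\Theta^{-\beta N/(2k)}\prod_i\operatorname{weight}(W_i,t_i).$$

Summed over all nonempty sequences, the products of weights total at most $\sum_{\ell\ge1}2^{-\ell}=1$. □

## S2 Regularity of typical clouds

We need a family of small designs. Put

$$U=\lceil k/\beta\rceil,\qquad L_u=\lceil\log N\rceil^{6^u}\quad(0\le u\le U).$$

For each $u<U$, choose a prime $m_u\in[L_u^3,2L_u^3]$. The design $\mathcal H_u$ has vertex set $[k]\times\mathbb Z_{m_u}$. Its *blocks* are the $m_u^2$ ordered tuples

$$\big((a,\ p+ap')\big)_{a\in[k]},\qquad p,p'\in\mathbb Z_{m_u}.$$

Each vertex lies in $m_u$ blocks, and two blocks share at most one vertex. A *decoration* assigns to every vertex a template point in $\mathbb B$ and a list of at most $L_u$ anchor points in $\mathbb B$.

Given $V\subset[N]$, call an index tuple *good* if it lies in $V$ and its points are $\lambda$-regular. For $J\subsetneq[k]$, a good tuple $(j_1,\dots,j_k)$ *$J$-fits* a decoration if some block has both of these properties:

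* the Gram matrix of the block's templates is entrywise within $c\,\varepsilon_k$ of $G(x_{j_1},\dots,x_{j_k})$;
* for each $a\in J$, the point $x_{j_a}$ is in the list of some vertex of the block.

The *petal* of the tuple is $\{j_a:a\notin J\}$.

**Proposition 2 (Typical structure).** *There are positive constants $C_0,\lambda,c,R_0$, depending only on $d,k,\eta,K$, such that the following holds for every fixed $C_1\ge1$ and all large $N$. For $X$ outside a set of volume at most $e^{-(K+1)N}$, there is $V\subset[N]$ with these properties.*

*(P1) For every nonzero polynomial $q$ of degree at most two and every $\tau\ge1/N$, at most $C_0\sqrt\tau N$ indices $j\in V$ satisfy $|q(x_j)|\le\tau\|q\|$.*

*(P2) The points indexed by $V$ are more than $2\delta$ apart. For each $Q\in O(d)$, at most $N^{1-\kappa}$ pairs $j\ne j'$ in $V$ satisfy $\|Qx_j-x_{j'}\|\le\delta$.*

*(P3) All but $(k+1)\beta N^k$ index tuples are good. For each $v\in\mathbb B^k$, each index lies in at most $R_0$ good tuples whose Gram matrix is entrywise within $C_1\varepsilon_k$ of $G(v)$.*

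*(P4) For each $u<U$, each $J\subsetneq[k]$ and each decoration of $\mathcal H_u$, any family of $J$-fitting tuples with pairwise disjoint petals has fewer than $\beta m_u^2/2$ members.*

*Proof.* Choose $\Theta$ with $\Theta^{-\beta/(2k)}=e^{-(K+1)}$. We specify four families of tests, each of total weight $o(1)$, and apply Lemma 2 to their union.

**Quadrics.** The Remez inequality of Brudnyi & Ganzburg (1973) states, for nonzero $q$ of degree at most two, that

$$\operatorname{vol}\{x\in\mathbb B:|q(x)|\le\tau\|q\|\}\le4d\sqrt\tau.$$

For dyadic $\tau\in[1/N,1]$ and $q$ in a $\tau$-net of the unit sphere of such polynomials, take

$$W=\{|q|\le2\tau\},\qquad t=\lceil8de\Theta\sqrt{2\tau}\,N\rceil.$$

There are $N^{O(1)}$ tests, each of weight at most $2^{-\sqrt N}$. Rounding $\tau$ upward and approximating $q/\|q\|$ gives (P1), with $C_0=O(d\Theta)$.

**Self-overlaps.** For $Q$ in a $\delta$-net of $O(d)$ containing the identity, take

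$$W=\{(x,x'):\|Qx-x'\|\le2\delta\},\qquad t=\lceil2e\Theta N^2(2\delta)^d\rceil=O(N^{1-d\kappa}).$$

Each weight is again at most $2^{-\sqrt N}$. After applying Lemma 2, delete in addition a maximal disjoint family of pairs at distance at most $2\delta$. This removes fewer than $2t$ indices. Hence $|V|\ge(1-\beta)N$, and the remaining points are separated.

For arbitrary $Q$, the pairs counted in (P2) now form a directed graph with all in- and out-degrees at most one. It has no $t$ disjoint edges, so it has fewer than $3t\le N^{1-\kappa}$ edges.

**Sunflowers.** If a tuple is not $\lambda$-regular, one of its vectors is within $\sqrt d\,\lambda$ of the span of at most $d-1$ others. By (P1) for linear forms, $V$ contains $O(C_0\sqrt\lambda N^k)$ such tuples. Fix $\lambda$ so that this is at most $\beta N^k$. At most $k\beta N^k$ tuples leave $V$, which gives the first part of (P3).

Let $s=C_1\varepsilon_k$. Take the tests $(W_s(z,v),t_0)$ for all nonempty $J\subsetneq[k]$ and all $z,v$ with entries in an $s$-net. Since $s\ge1/N$, their number is at most $N^b$ with $b=b(d,k)$. By Lemma 1 and (S1), each ratio is at most $N^{-\kappa}$. A fixed integer $t_0>b/\kappa$ therefore gives total weight $o(1)$.

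The sunflower lemma (Erdős & Rado, 1960) states that more than $k!\,n^k$ distinct sets of size $k$ include $n$ sets whose pairwise intersections are all equal. Put $R_0=k\cdot k!\,(k^2t_0)^k$. If the second part of (P3) fails, more than $R_0/k$ of the offending tuples have the given index in the same position. Regard them as sets of (position, index) pairs. We obtain $k^2t_0$ tuples that agree on a nonempty proper set $J$ of positions and differ pairwise at every other position.

Each index occurs in at most $k$ of their petals. We can thus greedily choose $t_0$ disjoint petals. By Lemma 1, these witness the failure of a test. This proves (P3).

**Decorations.** Let $s=c\,\varepsilon_k$, $L=L_u$ and $m=m_u$. For each $J$ and each decoration with points in an $s$-net, let $W$ be the union of the sets $W_s(z,v)$ over the $m^2$ blocks and the at most $(kL)^{|J|}$ choices of anchors from a block's lists. Take $t=\lceil\beta m^2/2\rceil$. The ratio is at most

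$$2e\Theta C_\lambda\beta^{-1}(kL)^{|J|}\,N^{k-|J|}s^{\Delta_k-\Delta_{|J|}}.$$

For $J\ne\emptyset$, this is $o(1)$ by (S1). For $J=\emptyset$, it equals $2e\Theta C_\lambda\beta^{-1}c^{\Delta_k}$. Fix $c\le1$ so that this is at most $1/2$.

The number of decorations is $\exp(O(mL\log N))=\exp(o(m^2))$, because $L\log N\le L^2=o(m)$. Each weight is at most $2^{-\beta m^2/2}$, so the total is $o(1)$. Rounding an arbitrary decoration and using Lemma 1 gives (P4). □

## S3 From matched cards to short lists

In this section and the next, $X$ satisfies (P1)–(P4), $Y\in\mathbb B^N$ is arbitrary, and $0<\varepsilon\le c\,\varepsilon_k$.

Take an optimal pairing of cards and order each paired card in all $k!$ ways. Discard tuples whose image is not good. This gives an injective map

$$\phi:I=(i_1,\dots,i_k)\longmapsto(j_1,\dots,j_k)$$

from a set $\mathcal I$ of index tuples of $Y$ to good tuples of $X$, with

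$$\|G(y_I)-G(x_{\phi(I)})\|_\infty\le\varepsilon,\qquad|\mathcal I|\ge\big(M_\varepsilon(X,Y)-(k+2)\beta\big)N^k. \tag{S2}$$

The *degree* of a relation $R\subset[N]\times V$ is its maximum degree as a bipartite graph.

**Lemma 3 (Short lists).** *There is a relation $R$ of degree at most $L_U$ such that all but $(2^k+1)\beta N^k$ tuples $I\in\mathcal I$ satisfy $(i_a,j_a)\in R$ for every $a$.*

*Proof.* Define

$$w(i,j)=N^{1-k}\,\#\{I\in\mathcal I:i\in I,\ j\in\phi(I)\}.$$

The row sums of $w$ are at most $k^2$. So are its column sums, because $\phi$ is injective. For $I\in\mathcal I$ and $b\in[k]$, put $w_b(I)=\max_a w(i_a,j_b)$.

The $U$ intervals $[k^2/L_{u+1},\,k^2/L_u)$ are disjoint. Hence, for some $u<U$, at most $kN^k/U\le\beta N^k$ tuples have a value $w_b(I)$ in the $u$-th interval. Set these tuples aside. Write $L=L_u$, $m=m_u$, and

$$R=\{(i,j):w(i,j)\ge k^2/L\}.$$

This relation has degree at most $L$. Give each remaining tuple the *type* $J=\{b:w_b(I)\ge k^2/L\}$. Then

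$$w(i_a,j_b)<k^2/L^6\qquad\text{for all }a\in[k],\ b\notin J. \tag{S3}$$

**Every proper type is rare.** Suppose at least $\beta N^k$ tuples have type $J\subsetneq[k]$. Assign an independent uniform index $i\in[N]$ to each vertex of $\mathcal H_u$. Decorate that vertex with the template $y_i$ and the list $\{x_j:(i,j)\in R\}$.

Call a block *active* if its indices form a tuple $I$ of type $J$. In that case $\phi(I)$ $J$-fits the decoration. The expected number of active blocks is at least $\beta m^2$.

Say that two active blocks *conflict* if the petals of their images meet. Condition on the indices of the first block, suppose it is active, and fix $j$ in its petal.

* If the blocks share a vertex, carrying the index $i$, the image of the second contains $j$ with probability at most $w(i,j)$. By (S3), this is less than $k^2/L^6$.
* If the blocks are disjoint, that probability is at most $k/N$, by injectivity.

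There are at most $km^3$ pairs of the first kind and $m^4$ of the second. The expected number of conflicts is therefore at most

$$\frac{k^4m^3}{L^6}+\frac{k^2m^4}{N}=o(m^2).$$

Delete one block from each conflict. For some assignment of indices, at least $\beta m^2/2$ active blocks remain. Their petals are disjoint, contradicting (P4).

**Positions agree.** All but $2^k\beta N^k$ tuples thus have type $[k]$. For these, each $b$ has some $a$ with $(i_a,j_b)\in R$. We count the tuples for which this happens with $a\ne b$.

Fix $a\ne b$ and all entries of $I$ except $i_a$. The polynomial $q(x)=\|x\|^2-\|y_{i_b}\|^2$ has norm at least $1/2$, and $|q(x_{j_b})|\le\varepsilon\le N^{-1/d}\|q\|$. By (P1), there are at most $C_0N^{1-1/(2d)}$ choices of $j_b$. Each leaves at most $L$ choices of $i_a$. The total count is $o(N^k)$, which proves the lemma. □

## S4 From short lists to orthogonal maps

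For $r=(i,j)$, write $x_r=x_j$ and $y_r=y_i$. A *clique* of a relation $R$ is a tuple $(r_1,\dots,r_k)\in R^k$, with $r_a=(i_a,j_a)$, such that

$$|x_{r_a}\cdot x_{r_b}-y_{r_a}\cdot y_{r_b}|\le\varepsilon\qquad\text{for all }a,b.$$

**Lemma 4 (Rigid pieces).** *There are constants $B$ and $L_*$ with the following property. Let $R\subset[N]\times V$ have degree at most $L$, where $L$ is an integer with $L_*\le L\le L_U$. Then there are $Q_1,\dots,Q_N\in O(d)$ such that all but $N^k/L$ cliques satisfy*

$$\|Q_{i_a}x_{j_b}-y_{i_b}\|\le L^B\varepsilon\qquad\text{for all }a,b. \tag{S4}$$

*Proof.* We may assume $|\|x_r\|^2-\|y_r\|^2|\le\varepsilon$ on $R$, since other elements lie in no clique. Note that $|R|\le LN$. Set

$$h=(k+3)(d+1),\qquad\tau=L^{-6h-4},\qquad\rho=\varepsilon\tau^{-2d-2}.$$

Take $L_*$ large in terms of $d,k,C_0$. By (P1), for every nonzero $q$ of degree at most two,

$$\#\{r\in R:|q(x_r)|\le\tau\|q\|\}\le L^{-3h}N. \tag{S5}$$

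For $Q\in O(d)$ and $t>0$, define

$$\Sigma(Q,t)=\{i:\|Qx_j-y_i\|\le t\text{ for some }(i,j)\in R\}.$$

Call $Q$ *heavy* if $|\Sigma(Q,\rho)|\ge L^{-h}N$. An *edge* is a pair $(r,r')\in R^2$ with $|x_r\cdot x_{r'}-y_r\cdot y_{r'}|\le\varepsilon$. It is *covered* if some heavy $Q$ satisfies both $\|Qx_r-y_r\|\le\rho$ and $\|Qx_{r'}-y_{r'}\|\le\rho$.

**Step 1: fewer than $L^{-k}N^2$ edges are uncovered.** Suppose otherwise, and work in the graph of uncovered edges. Elements with fewer than $L^{-k-1}N/2$ neighbors account for fewer than half of its edges. Hence at least $L^{-k-1}N/2$ elements have at least that many neighbors.

Call $(r_1,\dots,r_d)$ a *frame* if each $x_{r_a}$ is at distance more than $\tau$ from the span of its predecessors. When a frame is built one element at a time, (S5) for a linear form excludes at most $L^{-3h}N$ choices at each step. Each of the neighborhoods above therefore contains at least $(L^{-k-2}N)^d$ frames. By averaging, some frame $(r_1,\dots,r_d)$ has a common neighborhood $\mathcal N$ with

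$$|\mathcal N|\ge\frac{(L^{-k-2}N)^{d+1}}{(LN)^d}=L^{1-h}N.$$

Let $P$ and $T$ have rows $x_{r_a}$ and $y_{r_a}$, respectively. Then

$$Px_r=Ty_r+O(\varepsilon)\qquad(r\in\mathcal N).$$

By (S5), $\mathcal N$ also contains a frame. Let $P'$ and $T'$ have its $x$- and $y$-vectors as columns. Then $PP'=TT'+O(\varepsilon)$, $|\det PP'|\ge\tau^{2d}$ and $|\det T'|\le1$. Since $\varepsilon=o(\tau^{2d})$, we get $|\det T|\ge\tau^{2d}/2$. With $F=T^{-1}P$, it follows that

$$y_r=Fx_r+O(\varepsilon\tau^{-2d})\qquad(r\in\mathcal N).$$

The quadratic form $q(x)=\|Fx\|^2-\|x\|^2$ is therefore $O(\varepsilon\tau^{-2d})$ at $x_r$ for every $r\in\mathcal N$. Since $|\mathcal N|>L^{-3h}N$, (S5) forces

$$\|F^\top F-I\|=\|q\|=O(\varepsilon\tau^{-2d-1}).$$

The orthogonal polar factor $Q$ of $F$ satisfies $\|F-Q\|\le\|F^\top F-I\|$. Thus $\|Qx_r-y_r\|\le\rho$ on $\mathcal N$. As $|\Sigma(Q,\rho)|\ge|\mathcal N|/L$, the map $Q$ is heavy.

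Finally, $P=TF$ gives $x_{r_1}=F^\top y_{r_1}$, so $\|Qx_{r_1}-y_{r_1}\|\le\rho$ as well. The edges from $r_1$ to $\mathcal N$ are covered, a contradiction.

**Step 2: distant maps share few indices.** We claim that

$$2t\le\delta,\quad\|Q-Q'\|\ge2t/\tau\quad\Longrightarrow\quad|\Sigma(Q,t)\cap\Sigma(Q',t)|\le2L^{-3h}N. \tag{S6}$$

An index $i$ in the intersection has $(i,j),(i,j')\in R$ with $\|Qx_j-Q'x_{j'}\|\le2t$. By (P2), at most $LN^{1-\kappa}\le L^{-3h}N$ indices arise with $j\ne j'$.

For $j=j'$, choose a unit vector $n$ such that $q(x)=n\cdot(Q-Q')x$ has norm $\|Q-Q'\|$. Then $|q(x_j)|\le\tau\|q\|$, and (S5) applies. This proves (S6). Below we use only $t\le3\rho/\tau=o(\delta)$.

**Step 3: most indices select a single map.** Take a maximal $(2\rho/\tau)$-separated family $\mathcal F$ of heavy maps. It has fewer than $2L^h$ members. Otherwise, by (S6), the union of $2L^h$ of the sets $\Sigma(Q,\rho)$ would have size at least $2N-4L^{-h}N>N$.

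Call $i$ *ambiguous* if $i\in\Sigma(Q,\rho)\cap\Sigma(Q',\rho)$ for heavy $Q,Q'$ with $\|Q-Q'\|>10\rho/\tau^2$. Replace $Q,Q'$ by nearest members $\bar Q,\bar Q'$ of $\mathcal F$. Then

$$i\in\Sigma(\bar Q,3\rho/\tau)\cap\Sigma(\bar Q',3\rho/\tau),\qquad\|\bar Q-\bar Q'\|\ge6\rho/\tau^2.$$

Summing (S6) over pairs in $\mathcal F$ shows that at most $4L^{-h}N$ indices are ambiguous.

For each $i$, let $Q_i$ be a heavy map with $i\in\Sigma(Q_i,\rho)$, or the identity if there is none. The number of cliques that contain an ambiguous index, or an uncovered edge $(r_a,r_b)$ with $a\ne b$, is at most

$$4kL^{k-h}N^k+k^2L^{-2}N^k\le N^k/L.$$

In every other clique, each pair $r_a,r_b$ is aligned within $\rho$ by some heavy $Q$. For $a=b$, use any edge of the clique at $r_a$. Since $i_a$ is not ambiguous, $\|Q-Q_{i_a}\|\le10\rho/\tau^2$. The left side of (S4) is thus at most $11\rho/\tau^2\le L^B\varepsilon$, with $B=(6h+4)(2d+5)$. □

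**Proof of Theorem 1(a).** We apply Lemma 4 twice. The first application reduces the lists to single atoms. The second removes the logarithmic loss in accuracy.

Each tuple retained by Lemma 3 gives a distinct clique. Apply Lemma 4 with $L=L_U$, losing at most $\beta N^k$ further tuples. For those that remain, (S4) with $a=b$ gives

$$\|x_{j_a}-Q_{i_a}^{-1}y_{i_a}\|\le L_U^B\varepsilon\le\delta.$$

By the separation in (P2), $j_a$ is determined by $i_a$. Write $j_a=\pi(i_a)$, where $\pi$ is a partial map into $V$.

Now fix a constant integer $L\ge\max(L_*,k/\beta)$. At most $N/L$ indices have more than $L$ preimages under $\pi$. By injectivity of $\phi$, they occur in the images of at most $kN^k/L\le\beta N^k$ tuples. Removing these indices from the graph of $\pi$ leaves a relation of degree at most $L$. Apply Lemma 4 to it, losing at most $\beta N^k$ more tuples.

Together with (S2) and Lemma 3, the losses total at most $(2^k+k+6)\beta N^k\le\eta N^k$. Write $M=M_\varepsilon(X,Y)$, and assume $M>\eta$, since otherwise (2) is immediate. At least $(M-\eta)N^{k-1}$ surviving tuples have the same first entry $i$. Their images are distinct and all begin with $\pi(i)$. By (S4), their other entries lie in

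$$V_*=\{j\in V:Q_ix_j\text{ is within }L^B\varepsilon\text{ of a point of }Y\}.$$

Hence $|V_*|^{k-1}\ge(M-\eta)N^{k-1}$. By separation, different elements of $V_*$ have different partners in $Y$. Therefore $A_{L^B\varepsilon}(X,Y)\ge|V_*|/N$, which gives (2) for any $C\ge L^B$. □

## S5 Near collisions and the recovery threshold

**A subsample predicts the deck.** Put $\gamma=\eta/4$ and $s=C_1\varepsilon_k$. Partition the symmetric $k\times k$ matrices into cells by rounding each entry down to a multiple of $s$. By the normal form, the Gram matrices of tuples in $\mathbb B$ lie in a Lipschitz image of $[-1,1]^{\Delta_k}$. They therefore meet at most $C_2s^{-\Delta_k}$ cells, where $C_2=C_2(d,k)$.

Let $H_X(\omega)$ count the index tuples whose Gram matrix lies in the cell $\omega$. Let $H_{X,S}(\omega)$ count those contained in $S\subset[N]$. For $|S|\le\eta N/2$, define

$$\mathcal A_S=\big\{X:\|H_X-\gamma^{-k}H_{X,S}\|_1\le\eta N^k/2\big\}.$$

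**Lemma 5 (Subsample encoding).** *If the constant $C_1$ is large enough, every cloud satisfying (P3) lies in some $\mathcal A_S$. If $X,Y\in\mathcal A_S$ and $H_{X,S}=H_{Y,S}$, then $M_s(X,Y)\ge1-\eta$.*

*Proof.* Include each index in $S$ independently with probability $\gamma$. Let $H'$ and $H'_S$ be the two histograms restricted to good tuples. By (P3), a good tuple meets at most $kR_0$ good tuples of its own cell. Thus $\gamma^{-k}H'_S(\omega)$ has mean $H'(\omega)$ and variance at most $kR_0\gamma^{-k}H'(\omega)$. Cauchy–Schwarz gives

$$\mathbb E\|H'-\gamma^{-k}H'_S\|_1\le\big(kR_0\gamma^{-k}C_2s^{-\Delta_k}N^k\big)^{1/2}=\big(kR_0\gamma^{-k}C_2C_1^{-\Delta_k}\big)^{1/2}N^k.$$

Since $R_0$ does not depend on $C_1$, we can fix $C_1$ so that this is at most $\beta N^k$. The tuples that are not good add at most $2(k+1)\beta N^k$ in expectation. The total is at most $\eta N^k/4$.

By Markov's inequality, the histogram condition defining $\mathcal A_S$ holds with probability at least $1/2$. Also, $|S|\le\eta N/2$ with probability $1-o(1)$. This proves the first assertion.

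For the second, we have $\|H_X-H_Y\|_1\le\eta N^k$. The group $S_k$ permutes the cells, and cards in the same orbit of cells are $s$-close. The number of cards in an orbit is $1/k!$ times its total histogram count. Pairing within orbits therefore leaves at most $\eta N^k/(2\,k!)\le\eta\binom Nk$ cards of $Y$ unpaired. □

**Few clouds overlap a given one.** Let $r=cN^{-1/d}$ with $c<1/2$. Fix a cloud $Z$, a set $S$ with $|S|\le\eta N/2$, and the coordinates $y_S$. If $A_r(Z,Y)>\eta$, then more than $\eta N/2$ of the other points of $Y$ lie within $2r$ of $QZ$, for some $Q$ in a fixed $r$-net of $O(d)$. This neighborhood of $QZ$ has volume at most $N(2r)^d=(2c)^d$. Hence

$$\operatorname{vol}\{y_{[N]\setminus S}:A_r(Z,Y)>\eta\}\le v_N:=N^{O(1)}\,2^N(2c)^{d\eta N/2}. \tag{S7}$$

Decrease $c$ so that $2^Ne^{KN}v_N\le e^{-(K+1)N}$ for large $N$. Part (a) remains valid for the smaller constant.

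**Proof of Theorem 1(b).** For each $S$ and each value $\ell$ of $\chi$, divide $\mathcal A_S\cap\chi^{-1}(\ell)$ into fibers by fixing $x_S$. Call a fiber *small* if its volume in the remaining coordinates is at most $v_N$. By Fubini, the union of all small fibers, over all $S$ and $\ell$, has volume at most $2^Ne^{KN}v_N$. Together with the exceptional set of Proposition 2, this gives volume at most $2e^{-(K+1)N}\le e^{-KN}$.

By Lemma 5, every other $X$ lies in a fiber that is not small. By (S7) with $Z=X$, that fiber contains a cloud $Y$ with $A_r(X,Y)\le\eta$. It has $\chi(Y)=\chi(X)$ and $H_{Y,S}=H_{X,S}$. Lemma 5 now gives (3) for any $C\ge C_1$. □

**Proof of Corollary 1.** Take $K=1+\log\Lambda$ and a constant $\chi$. A set of volume $e^{-KN}$ then has probability at most $e^{-N}$.

For (i), a common reading implies $M_{2\varepsilon}(X,\widehat X)\ge1-2\eta$. Apply (2), use $A^{k-1}\le A$, and adjust $c$ and $C$ by a factor of two.

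For (ii), fix one representative cloud of $\mathcal A_S$ for each of the finitely many values of $H_{X,S}$ attained there. Given $X$, take the first $S$, in a fixed order, with $X\in\mathcal A_S$, and report the deck of the corresponding representative. If there is no such $S$, report the true deck. Lemma 5 shows that this is a valid reading.

On the set of clouds assigned to $S$, the estimate is a function of $x_S$. By (S7) and Fubini, those with $A_r(X,\widehat X)>\eta$ have volume at most $v_N$. The estimator can therefore exceed agreement $\eta$ only on a set of volume at most $e^{-(K+1)N}+2^Nv_N\le e^{-KN}$. For a randomized estimator, condition on its randomness. □

## S6 The assignment metric

**Lower bound in Proposition 1.** Apply Theorem 1(a) with $\eta=1/4$ and $K=1$, and call its constants $c',C'$. Since $\varepsilon_k=o(N^{-1/3})$, every $Y$ in (4) satisfies $M_{c'\varepsilon_k}(X,Y)\le3/4$. Every bijection of the decks thus moves at least a quarter of the cards by more than $c'\varepsilon_k$. Hence $d_{k,p}(X,Y)\ge c'\varepsilon_k/4$.

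**An unrelated cloud.** For the upper bound, give $y_i$ the radius $\|x_i\|$ and an independent uniform direction. Put $r=cN^{-1/3}$. With probability $1-o(1)$, at most $N/4$ radii are below $1/2$, and every interval of length $4r$ contains $O(Nr)$ radii.

Condition on such an $X$. If $\|x_i\|\ge1/2$, then for fixed $Q$ the point $y_i$ lies within $2r$ of $QX$ with probability $O(Nr\cdot r^2)=O(c^3)$. The union bound used for (S7) gives

$$\Pr\big[A_r(X,Y)>\tfrac12\big]\le N^{O(1)}2^N\,O(c^3)^{N/4}+o(1)=o(1)$$

for small $c$.

**Discrepancy at one scale.** Divide the space $[-1,1]^{3k-3}$ of normal forms into dyadic cubes of side $s$. Consider two tuples $u,u'$ of uniform points that coincide in $j\ge2$ positions and are otherwise independent. We claim that

$$\Pr[u,u'\text{ lie in the same cube}]=O(s^{3(k-j)}). \tag{S8}$$

On this event, the maps $Q\in O(3)$ with $\|Qu_a-u'_a\|\le3s$ for all $a$ have Haar measure $\Omega(s^3)$. Put $f(Q)=\operatorname{vol}\{x:\|Qx-x\|\le3s\}$. By Fubini, the probability is at most

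$$O(s^{3(k-j)-3})\int f(Q)^2\,dQ.$$

A rotation through an angle $\theta\in[0,\pi]$ has $f=O(\min(1,s^2/\theta^2))$, and the Haar density of $\theta$ is $O(\theta^2)$. A rotation through $\theta$ followed by reflection in the plane normal to its axis has $f=O(s\min(1,s^2/\theta^2))$, and here $\theta$ has bounded density. Both components contribute $O(s^3)$ to the integral. This proves (S8).

Conditional on the radii, $X$ and $Y$ are independent and identically distributed. By rotation invariance, two index tuples sharing at most one index have conditionally independent normal forms.

There are $O(N^{2k-j})$ pairs of tuples sharing $j\ge2$ indices. The bound (S8) holds for them even when the shared indices occupy different positions. Indeed, condition on the shared points, and apply $2ab\le a^2+b^2$ to the two conditional probabilities of lying in a given cube. The expected conditional variances of the cube counts therefore sum to

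$$O\Big(\sum_{j=2}^kN^{2k-j}s^{3(k-j)}\Big).$$

Let $E_s$ be the $\ell^1$ distance between the normalized cube counts of $X$ and $Y$. Cauchy–Schwarz over the $O(s^{-(3k-3)})$ cubes gives

$$\mathbb E\,E_s=O\Big(\sum_{j=2}^k(N^js^{3j-3})^{-1/2}\Big). \tag{S9}$$

**Summing the scales.** Pair as many tuples as possible inside cubes of side $s_0\in[\varepsilon_k,2\varepsilon_k)$. Pair the leftovers inside the parent cubes, and continue upward. The fraction left after scale $s$ is $E_s/2$. The resulting bijection of ordered tuples induces a fractional assignment of cards. By Birkhoff's theorem, an optimal bijection of cards costs no more. Thus

$$\mathbb E\,d_{k,p}(X,Y)^p=O\Big(\varepsilon_k^p+\sum_{j=2}^k\ \sum_{\substack{s_0\le s\le1\\ s\text{ dyadic}}}s^p(N^js^{3j-3})^{-1/2}\Big).$$

If $p<(3j-3)/2$, the inner sum is dominated by $s=s_0$. It is then $O(\varepsilon_k^p)$, because $N^j\varepsilon_k^{3j-3}\ge1$. The only other case is $p=j=2$. There the sum is $O(1/N)$, which is $O(\varepsilon_k^2)$ for $k\ge3$. Markov's inequality completes the proof of Proposition 1. □
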